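\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\EF}{\mathbb E_{\mathcal F}}
\newcommand{\PP}{\mathsf P}
\newcommand{\GG}{\mathsf G}
\newcommand{\G}{\mathcal G}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{The law of a whole singular vector of a sample covariance matrix with smooth entries}
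\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=N^{-1/2}TX$, where the $M\times N$ matrix $X$ has i.i.d.\ real standardized entries with a smooth, light-tailed density, $M$ is comparable to $N$, and $\Sigma=TT^\top$ is well conditioned and satisfies the usual regularity conditions. We prove that a left singular vector of $Y$, viewed as a point of the unit sphere, is within $N^{-c}$ in total variation of the law with density proportional to
\[
(\xi^\top\Sigma\xi)^{-N/2}\exp\Big(-\frac{N\gamma}{2}\,\xi^\top\Sigma^{-1}\xi\Big),
\]
where $\gamma$ is the classical location of its eigenvalue. No moments beyond the second are matched. The result holds in the bulk, at the upper edge, and at the lower edge if $M<N$; the remaining edges are excluded. If $T^\top T$ is diagonal, the right singular vector is asymptotically uniform and independent of the left one. The limiting law is contiguous to that of a normalized Gaussian vector, but in general stays at a positive distance from it. We deduce the joint normality of any $o(N)$ coordinates and a central limit theorem for quadratic forms.
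\end{abstract}

\section{Introduction}
Principal component analysis produces vectors, and most uses of these vectors involve all their coordinates. One thresholds a loading vector, ranks its entries, or evaluates the population variance along it. It is therefore natural to ask for the distribution of the whole vector when the dimension $M$ is comparable to the sample size $N$.

The known limit theorems concern few coordinates or particular statistics. For Wigner matrices, universality of eigenvector entries was proved under moment matching in \cite{KY,TV} and without it in \cite{BY}. Benigni and Lopatto \cite{BL} recently obtained the joint normality of $N^{1/4-\epsilon}$ entries of one eigenvector when the matrix entries are smooth. The largest entry is treated in \cite{BBS,BL,O}. Quadratic forms in the eigenvectors of deformed Wigner matrices satisfy a central limit theorem \cite{CEHK}.

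For sample covariance matrices with $T^\top T$ diagonal, Ding \cite{D} compared finitely many entries of the left and right singular vectors with those of the Gaussian model. He required two matching moments near the edges and four in the bulk, and he pointed out that the distribution itself was unknown for general $T$, even with Gaussian entries. Ding, Li and Yang \cite{DLY} then proved that the projection of an eigenvector on a fixed direction is asymptotically normal, assuming a vanishing third moment. The first order behaviour of quadratic forms is studied in \cite{LP,DLY,LinP}. For Gaussian data, an exact finite sample density of the leading eigenvectors is derived in \cite{SW}.

In this paper we identify the law of the whole vector up to a vanishing error in total variation, under the assumptions listed below. This settles the asymptotic distribution of every statistic of the vector at once. The answer is not the normalized Gaussian vector that the projections suggest. To our knowledge it is new for Gaussian data as well.

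\paragraph{1.1. Sample covariance matrices with a general population.}
Let $X=(x_{i\mu})$ be an $M\times N$ random matrix and $T$ a deterministic real $M\times M$ matrix. Put
\[
Y=N^{-1/2}TX,\qquad Q=YY^\top,\qquad \Sigma=TT^\top,
\]
and let $\sigma_1\ge\dots\ge\sigma_M$ be the eigenvalues of $\Sigma$. Fix a small constant $\tau>0$.

\begin{assu}\label{a1}
(i) The $x_{i\mu}$ are i.i.d.\ with mean zero, variance one and a density $e^{-V}$ that does not depend on $N$. The function $V$ is smooth, each of its derivatives has polynomial growth, and $\liminf_{|x|\to\infty}\operatorname{sgn}(x)V'(x)>0$.

(ii) $\tau\le M/N\le\tau^{-1}$ and $\tau\le\sigma_M\le\sigma_1\le\tau^{-1}$.
\end{assu}

Standardized finite Gaussian mixtures, skewed or not, satisfy (i). We write
\[
Y=\sum_{\alpha=1}^{M\wedge N}\sqrt{\lambda_\alpha}\,\xi_\alpha\zeta_\alpha^\top,\qquad \lambda_1\ge\lambda_2\ge\cdots,
\]
for the singular value decomposition. Each pair $(\xi_\alpha,\zeta_\alpha)$ is determined up to a common sign, which we choose by an independent fair coin.

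\paragraph{1.2. Deformed Marchenko--Pastur law.}
For $z\in\mathbb C_+$ let $m=m(z)\in\mathbb C_+$ solve
\begin{equation}\label{mp}
z=-\frac1m+\frac1N\Tr(\Sigma^{-1}+m)^{-1}.
\end{equation}
The following facts are in \cite[Section 2.2]{KY1}. The function $m$ is the Stieltjes transform of a probability measure $\rho$ and extends continuously to $(0,\infty)$. On this half line, $\rho$ is supported on intervals $[a_{2k},a_{2k-1}]$, $1\le k\le n$, with $a_1\ge\dots\ge a_{2n}$. Moreover $m(a_1)\in(-\sigma_1^{-1},0)$ and $m(a_{2n})\notin[-\sigma_M^{-1},0]$. We impose the regularity condition used in \cite{KY1,D,DLY}.

\begin{assu}\label{a2}
For every $k$ we have $a_k\ge\tau$, $\min_{l\ne k}|a_k-a_l|\ge\tau$ and $\min_i|m(a_k)+\sigma_i^{-1}|\ge\tau$. For every fixed $\tau'>0$, the density of $\rho$ is bounded below by a positive constant on each interval $[a_{2k}+\tau',a_{2k-1}-\tau']$.
\end{assu}

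This forces $M\ne N$. The classical locations are defined by $N\rho([\gamma_\alpha,\infty))=\alpha-\frac12$. They lie in the interior of the support \cite[Lemma A.1]{KY1}.

\begin{defn}
An index $\alpha\le M\wedge N$ is \emph{admissible} if $\gamma_\alpha$ is at distance at least $\tau$ from the internal edges $a_2,\dots,a_{2n-1}$, and also from $a_{2n}$ in the case $M>N$.
\end{defn}

The leading principal components are always admissible. If $M<N$ and $n=1$, every index is admissible.

\paragraph{1.3. Main results.}
For $\gamma>0$ define a probability measure on the sphere $\mathbb S^{M-1}$ by
\begin{equation}\label{P}
\PP_\gamma(d\xi)\ \propto\ (\xi^\top\Sigma\xi)^{-N/2}\exp\Big(-\frac{N\gamma}2\,\xi^\top\Sigma^{-1}\xi\Big)\,d\xi .
\end{equation}

\begin{thm}[Left singular vector]\label{t1}
Under Assumptions \ref{a1} and \ref{a2} there is $c>0$ such that, for all large $N$ and all admissible $\alpha$,
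\[
\tv\big(\Law(\lambda_\alpha,\xi_\alpha),\ \Law(\lambda_\alpha)\otimes\PP_{\gamma_\alpha}\big)\le N^{-c}.
\]
\end{thm}

\begin{thm}[Both singular vectors]\label{t2}
Suppose in addition that $T^\top T$ is diagonal, and let $\mathsf U$ be the uniform law on $\mathbb S^{N-1}$. Then there is $c>0$ such that, for all large $N$ and all admissible $\alpha$,
\[
\tv\big(\Law(\lambda_\alpha,\xi_\alpha,\zeta_\alpha),\ \Law(\lambda_\alpha)\otimes\PP_{\gamma_\alpha}\otimes\mathsf U\big)\le N^{-c}.
\]
\end{thm}

In the corollaries, $\alpha=\alpha_N$ is any admissible sequence and $\gamma=\gamma_\alpha$. Set
\begin{equation}\label{Gamma}
\Gamma=\frac1{N\gamma}\,\Sigma\,|1+m(\gamma)\Sigma|^{-2},\qquad v=\gamma|m(\gamma)|^2 .
\end{equation}
Let $\GG$ be the law of $g/|g|$, where $g\sim\mathcal N(0,\Gamma)$.

\begin{cor}[Comparison with a Gaussian vector]\label{c1}
Under the assumptions of Theorem \ref{t1}, the following hold.

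(i) $\Law(\xi_\alpha)$ and $\GG$ are mutually contiguous.

(ii) If $O$ is a deterministic $d\times M$ matrix with orthonormal rows and $d=o(N)$, then
\[
\tv\big(\Law(O\xi_\alpha),\mathcal N(0,O\Gamma O^\top)\big)\to0 .
\]

(iii) If the spectral distribution of $\Sigma$ converges to a law with at least three points in its support, then $\liminf_N\tv(\Law(\xi_\alpha),\GG)>0$.
\end{cor}

Part (ii) has the same range as the theorem of Diaconis and Freedman for the uniform law \cite{DF}. For real symmetric matrices put
\[
[A,B]=N\Big(\Tr A\Gamma B\Gamma-\frac{\Tr A\Gamma^2\,\Tr B\Gamma^2}{\Tr\Gamma^2}\Big).
\]

\begin{cor}[Quadratic forms]\label{c2}
Under the assumptions of Theorem \ref{t1}, $\limsup_N v^2[\Sigma,\Sigma]<1$. Let $A$ be deterministic and real symmetric with $\|A\|=O(1)$, and set
\[
\mathcal V_A=2[A,A]+\frac{2v^2[A,\Sigma]^2}{1-v^2[\Sigma,\Sigma]} .
\]
Then, for every bounded continuous $\theta$ and a standard normal variable $\mathcal N$,
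\[
\E\,\theta\big(\sqrt N(\xi_\alpha^\top A\xi_\alpha-\Tr A\Gamma)\big)-\E\,\theta\big(\mathcal V_A^{1/2}\mathcal N\big)\to0 .
\]
\end{cor}

\begin{rem}
Some smoothness is necessary in Theorem \ref{t1}, since for discrete entries the distance equals one. The variance $\mathcal V_A$ differs in general from the one under $\GG$. A correction of the same kind was found for deformed Wigner matrices in \cite{CEHK}. We do not treat several indices jointly, nor the edges excluded above.
\end{rem}

\paragraph{1.4. Applications to statistics.}
Among estimators of $\Sigma$ that keep the sample eigenvectors, the best one in Frobenius norm has eigenvalues $\xi_\alpha^\top\Sigma\xi_\alpha$. Nonlinear shrinkage approximates them by $1/v$ \cite{LP,DLY}. For admissible $\alpha$, Corollary \ref{c2} gives the law of the error: $\sqrt N(v\,\xi_\alpha^\top\Sigma\xi_\alpha-1)$ is asymptotically centered normal with variance $2\beta/(1-\beta)$, where $\beta=v^2[\Sigma,\Sigma]$.

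In \cite[Section 1.4]{D} it is proposed to test whether $T^\top T$ is scalar by examining right singular vectors. Within the class of Theorem \ref{t2}, the power of a test that uses only one such vector $\zeta_\alpha$ is asymptotically equal to its size. The information about $\Sigma$ in the pair $(\xi_\alpha,\zeta_\alpha)$ is carried by the left vector.

\medskip
The proof combines Stein's method with integration by parts, in the spirit of \cite{NP}. We condition on the singular triple, using a change of variables like the partial diagonalization in \cite{O}. The logarithmic gradient of the density of $\xi_\alpha$ is then the sum of that of \eqref{P}, a non-Gaussian term, and a repulsion term due to the other eigenvalues. We show that the last two are $o(\sqrt N)$, and an isoperimetric inequality converts this into a total variation bound.

Section \ref{s2} collects the tools. Section \ref{s3} studies $\PP_\gamma$ and derives the corollaries from Theorem \ref{t1}. Section \ref{s4} proves the theorems. A gap estimate is proved in the appendix.

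\medskip
\noindent{\bf Conventions.} Constants $c,C>0$ may depend on $V$ and on the constants in the assumptions. We write $A\prec B$ or $A=O_\prec(B)$ if, for all $\delta,D>0$, the event $|A|>N^\delta B$ has probability at most $N^{-D}$ for large $N$, uniformly in all indices. The variables to which we apply this have polynomially bounded moments, so such bounds pass to expectations. The pairing $\langle\cdot,\cdot\rangle$ of vectors or matrices is bilinear.

\section{Notations and tools}\label{s2}
We regard $\mathbb R^M$ and $\mathbb R^N$ as the two summands of $\mathbb R^{M+N}$ and put
\[
H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad
\Pi(z)=\begin{pmatrix}-z^{-1/2}(1+m\Sigma)^{-1}&0\\0&z^{1/2}m\end{pmatrix}.
\]
Write $z=E+i\eta$, and let $\kappa(E)$ be the distance from $E$ to the set of edges. Our random matrix input is \cite[Theorems 3.6 and 3.12, Appendix A]{KY1}. A general $T$ reduces to a positive one by polar decomposition.

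\begin{lem}\label{ll}
Let Assumptions \ref{a1}(ii) and \ref{a2} hold. Let the entries of $X$ be independent and centered, with variance one and uniformly bounded moments of each order. Fix $\epsilon>0$. For $\epsilon\le E\le\epsilon^{-1}$, $N^{-1+\epsilon}\le\eta\le1$ and deterministic bounded vectors $\bu,\bv$,
\begin{equation}\label{law}
\big\langle\bu,\big((H-z^{1/2})^{-1}-\Pi\big)\bv\big\rangle\prec\frac1{\sqrt{N\eta}},\qquad
\frac1N\Tr(Y^\top Y-z)^{-1}-m\prec\frac1{N\eta}.
\end{equation}
Also $\lambda_\alpha-\gamma_\alpha\prec N^{-2/3}$ for all $\alpha\le M\wedge N$. For the same $E$ and $0\le\eta\le1$,
\begin{equation}\label{mb}
|m|\asymp1,\qquad \min_i|1+m\sigma_i|\ge c,\qquad \im m\le C\sqrt{\kappa(E)+\eta},
\end{equation}
and $\im m\asymp\sqrt{\kappa(E)+\eta}$ if $E\in\operatorname{supp}\rho$.
\end{lem}

By a net argument, \eqref{law} holds simultaneously for all such $z$. Taking imaginary parts, we get for every $\alpha\le M\wedge N$
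\begin{equation}\label{mass}
\big\langle\bu,\mathbf 1(|H-\sqrt{\lambda_\alpha}|\le\eta)\bu\big\rangle\prec\eta,\qquad \eta\ge N^{-1}.
\end{equation}
From now on $\alpha$ is admissible. We drop it from $\lambda,\gamma,\xi,\zeta$ and put $s=\sqrt\lambda$.

\begin{lem}\label{cases}
There is a constant $\kappa_0\in(0,\tau/4)$ such that one of the following holds on the whole set $\mathbf D=\{|E-\gamma|\le\kappa_0/2,\ 0\le\eta\le\kappa_0\}$.

(a) $\kappa(\gamma)\ge\kappa_0$ and $\im m\ge c$.

(b) $a_1-\gamma<\kappa_0$ and $\re m+\sigma_1^{-1}\ge c$.

(c) $\gamma-a_{2n}<\kappa_0$ and $\re m+\sigma_M^{-1}\le-c$.
\end{lem}
\begin{proof}
Case (a) follows from Lemma \ref{ll}. Near $a_1$, the bounds \eqref{mb} show that $\im m$ is small and hence that $|\re m+\sigma_1^{-1}|\ge c$. The sign is positive at $a_1$, and so nearby by continuity. An admissible $\gamma$ is close to $a_{2n}$ only if $M<N$. In that case the right side of \eqref{mp} is negative for $m>0$. Thus $m(a_{2n})<-\sigma_M^{-1}$, and the same argument applies.
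\end{proof}

Let $R_z$ be the resolvent $(H-z^{1/2})^{-1}$ on the orthogonal complement of $\xi$ and $\zeta$, extended by zero. Put
\[
R=R_\lambda,\qquad \Upsilon=N^{-2}\Tr R^2,
\]
with $\Upsilon=\infty$ if $s$ is zero or not simple. Since $M\neq N$, the matrix $H$ has a kernel, and so $s^{-1}\le\|R\|\le N\Upsilon^{1/2}$. The next lemma is proved in the appendix.

\begin{lem}\label{gap}
For fixed $\epsilon\in(0,1)$ and large $N$, we have $\mathbb P(\Upsilon>N^\epsilon)\le N^{-\epsilon/4}$.
\end{lem}

Let $1\le L\le N^{o(1)}$ and define
\[
\chi=\exp(-\Upsilon/L^2),\qquad d\Pt=\chi\,d\mathbb P/\E\chi .
\]
We assume that $\E\chi\ge1/2$; the value of $L$ is chosen at the end of the proof of the theorems. Under $\Pt$, Lemma \ref{ll} remains valid and in addition $\Upsilon\prec1$.

We write $e,f$ for positions $(i,\mu)$ in the matrix. With $t_i$ the $i$-th column of $T$ and $\mathbf e_\mu$ a coordinate vector,
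\[
\partial_eH=N^{-1/2}\Delta_e,\qquad \Delta_e=t_i\mathbf e_\mu^\top+\mathbf e_\mu t_i^\top .
\]
We shall treat $X'=(V'(x_e))$ as a second set of variables and consider functions of $(X,X',\xi,\zeta)$. Where $\Upsilon<\infty$, the pair $(\xi,\zeta)$ is locally a smooth function of $X$, and derivatives include this dependence. Every function below has each of its derivatives bounded by a polynomial in $N,\Upsilon,\|X\|,\|X'\|$. After multiplication by $\chi$ and averaging over the sign of $(\xi,\zeta)$, it therefore extends by zero to a smooth function of $(X,X')$. This justifies our Taylor expansions and integrations by parts.

\begin{defn}
In a \emph{modified ensemble}, the entry of $(X,X')$ at $e$ is $\theta_e\cdot(x_e,V'(x_e))$. Here the $\theta_e\in[-1,1]$ are deterministic, and $|\theta_e|=1$ for all but a bounded number of $e$. A family of functions $g$ is \emph{tame} if, for all fixed $j\ge0$, $q\ge1$ and $\delta>0$, every partial derivative of order $j$ in $(X,X')$ satisfies
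\[
\E\,\chi|\partial^jg|^q\le N^{\delta-jq/2}
\]
for large $N$, uniformly over the family and over modified ensembles. Both $g$ and $\chi$ are evaluated in the modified ensemble.
\end{defn}

Tameness is preserved by finite sums and products, by averages, and by $\sqrt N\partial$.

\begin{lem}\label{tame}
For deterministic bounded $\bu,\bv$ and fixed $j\ge1$, the functions $s^{\pm1}$, $\sqrt N\langle\bu,\xi\rangle$, $\sqrt N\langle\bu,\zeta\rangle$, $N^{1-j}\langle\bu,R^j\bv\rangle$ and $\Upsilon$ are tame.
\end{lem}
\begin{proof}
Put $\psi_\pm=(\xi\pm\zeta)/\sqrt2$ and $\psi=\psi_+$. The reduced resolvent of $H$ at its eigenvalue $s$ is $\hat R=R-\psi_-\psi_-^\top/(2s)$. It suffices to treat
\begin{equation}\label{gen}
s^{\pm1},\qquad \sqrt N\langle\bu,\psi\rangle,\qquad N^{1-j}\langle\bu,\hat R^j\bv\rangle .
\end{equation}
A modified ensemble differs in boundedly many entries from one covered by Lemma \ref{ll}. This changes $H$ by $O_\prec(N^{-1/2})$ times boundedly many $\Delta_e$. By resolvent expansion, the generalized resolvent entries stay bounded for $\eta\ge N^{-1+\epsilon}$. So \eqref{mass} still holds, and $s\asymp1$ with overwhelming probability. With the weight $\chi$ we have $\|\hat R\|\prec N$. A dyadic decomposition using \eqref{mass} then shows that the functions \eqref{gen} are $O_\prec(1)$.

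First order perturbation theory gives $\dot s=\psi^\top\dot H\psi$, $\dot\psi=-\hat R\dot H\psi$ and
\[
\dot{\hat R}=-\hat R(\dot H-\dot s)\hat R+\hat R^2\dot H\psi\psi^\top+\psi\psi^\top\dot H\hat R^2 .
\]
Hence $\sqrt N\partial_e$ maps each function in \eqref{gen} to a polynomial with bounded coefficients in such functions. Induction finishes the proof.
\end{proof}

In particular, a derivative of order $j$ of $\chi g$, with $g$ tame, is $N^{-j/2}\chi$ times a tame function. The \emph{flip} of column $\mu$ changes the sign of that column in $X$ and $X'$, and the sign of $\zeta(\mu)$. If $T$ is diagonal we also have flips of rows, which change the sign of $\xi(i)$. Flips preserve $\chi$.

\begin{lem}\label{cancel}
(i) Let $f$ range over a subset of one row or one column. Let $g_f$ be tame and independent of $X'$, and let $\varphi_f$ be centered functions of the underlying variables $x_f$, with uniformly bounded moments. Then in any modified ensemble $\E\chi|\sum_f\varphi_fg_f|^q\prec N^{q/2}$ for every fixed $q$.

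(ii) Let $g_\mu$ be tame, odd under the flip of column $\mu$, and even under the flips of the other columns. Let $h_\mu$ be a polynomially bounded function of at most two entries of column $\mu$. Then $\Et|\sum_\mu h_\mu g_\mu|^2\prec N^{3/2}$. If $T$ is diagonal, the same holds for rows.
\end{lem}
\begin{proof}
(i) Take $q$ even and expand the power. Consider a tuple $(f_1,\dots,f_q)$ in which exactly $j$ positions occur once. For each such position $f$, we may subtract from $\chi\prod_l g_{f_l}$ its value with the entry at $f$ set to zero, because $\varphi_f$ is centered. The resulting $j$-fold difference is an integral of a derivative of order $j$, evaluated in modified ensembles. The tuple therefore contributes $O_\prec(N^{-j/2})$. There are $O(N^{j+(q-j)/2})$ such tuples.

(ii) It suffices to show $\E\,h_\mu h_\nu\chi g_\mu g_\nu\prec N^{-1/2}$ for $\mu\ne\nu$. In the function $\chi g_\mu g_\nu$, set to zero the at most four entries of $(X,X')$ on which $h_\mu h_\nu$ depends. This costs $O_\prec(N^{-1/2})$, and the expectation then factorizes.

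Now change the signs of the entries in column $\mu$ one at a time. The pair $(x,V'(x))$ is centered, so it has the same moments up to order two as its negative. By Taylor expansion, each step changes $\E\chi g_\mu g_\nu$ by $O_\prec(N^{-3/2})$. After the last step this expectation has changed sign, so it is $O_\prec(N^{-1/2})$.
\end{proof}

\section{The limiting law}\label{s3}
In this section $\xi$ is a variable on $\mathbb S^{M-1}$, $m=m(\gamma)$ and $\PP=\PP_\gamma$. Taking imaginary parts in \eqref{mp}, after and before multiplication by $m$, gives $\Tr\Gamma=1$ and $\Tr\Sigma\Gamma=1/v$. By \eqref{mb}, the eigenvalues of $N\Gamma$ are of order one. With $u=2\gamma\re m$,
\[
\Gamma^{-1}=N(\gamma\Sigma^{-1}+u+v\Sigma).
\]
For a tangent vector field $b$ on the sphere, its divergence with respect to $\PP$ is
\begin{equation}\label{A}
\mathcal Ab=\dv b-N\Big\langle b,\ \gamma\Sigma^{-1}\xi+\frac{\Sigma\xi}{\xi^\top\Sigma\xi}\Big\rangle .
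\end{equation}
The measure $\PP$ is governed by two statistics. Define
\[
u'=\frac MN-1-\gamma\,\xi^\top\Sigma^{-1}\xi,\qquad v'=\frac1{\xi^\top\Sigma\xi},\qquad y=(y_1,y_2)=\sqrt N\,(u'-u,\ v'-v).
\]
Note that $|\nabla y|\le C\sqrt N$.

\begin{lem}\label{lyap}
There is a smooth tangent field $b_*$ with $|b_*|\le CN^{-1/2}$ and $\mathcal Ab_*\le C-|y|$ on the whole sphere.
\end{lem}
\begin{proof}
Let $w=-1/m$, $B=\Sigma(\Sigma-w)^{-1}=m(\Sigma^{-1}+m)^{-1}$, $\beta=\xi^\top B\xi$ and $b=B\xi-\beta\xi$. By Lemma \ref{cases}, either the real or the imaginary part of $(\Sigma^{-1}+m)^{-1}$ is uniformly definite. Hence $|\beta|\ge c$ for all $\xi$.

Put $P(x)=\gamma+u'x+v'x^2$. Since $\dv b=\Tr B-M\beta$, we have
\[
\mathcal Ab=\Tr B-N\,\xi^\top P(\Sigma)(\Sigma-w)^{-1}\xi .
\]
By \eqref{mp}, $\Tr B=N(1-\gamma/w)$. Also $P(x)/(x-w)=P(w)/(x-w)+u'+v'(x+w)$ and $v'\xi^\top\Sigma\xi=1$. Using $\gamma/w+u+vw=0$ in the last step, we obtain
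\[
\mathcal Ab=-NP(w)\Big(\frac1w+\xi^\top(\Sigma-w)^{-1}\xi\Big)=-N\frac{P(w)}w\,\beta=-\sqrt N(y_1+wy_2)\,\beta .
\]
As $\nabla\beta=2b$, it follows that
\[
\mathcal A(b/\beta)=-\sqrt N(y_1+wy_2)-2b^\top b/\beta^2 .
\]
Both $b/\beta$ and $b^\top b/\beta^2$ are bounded. Their imaginary parts are $O(\im w)$, because $\|\im B\|\le C\im w$. Take the imaginary part of the identity and divide by $\im w>0$, and then take the real part. This yields bounded real fields $b_1,b_2$ with $\mathcal Ab_j=-\sqrt Ny_j+O(1)$. The field
\[
b_*=N^{-1/2}(1+|y|^2)^{-1/2}(y_1b_1+y_2b_2)
\]
has the stated properties.
\end{proof}

Write $\PP^+(\Xi)$ for the perimeter of a set $\Xi$ weighted by the density of $\PP$. By the divergence theorem, every $\Xi$ with smooth boundary satisfies
\begin{equation}\label{hardy}
\int_\Xi|y|\,d\PP\le C\,\PP(\Xi)+CN^{-1/2}\PP^+(\Xi).
\end{equation}
In particular $\int|y|\,d\PP\le C$.

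The density of $\GG$ is proportional to $(\xi^\top\Gamma^{-1}\xi)^{-M/2}$. With $B_0=(M\Gamma)^{-1}$ and $h(x)=x-1-\log x$, this gives
\begin{equation}\label{ratio}
\frac{d\PP}{d\GG}=\frac{e^{\Psi}}{Z},\qquad \Psi=\frac N2h(v\,\xi^\top\Sigma\xi)-\frac M2h(\xi^\top B_0\xi).
\end{equation}
For a bounded symmetric $B$ put $U_B=\sqrt N(\xi^\top B\xi-\Tr B\Gamma)$. The identities
\[
v\,\xi^\top\Sigma\xi-1=\frac{v-v'}{v'},\qquad \frac MN(\xi^\top B_0\xi-1)=u-u'+\frac{v-v'}{v'}
\]
show that $|y|\asymp|U_\Sigma|+|U_{B_0}|$. Hence $|\Psi|\le C|y|^2$, and $\int|y|\,d\GG\le C$ by the concentration of Gaussian quadratic forms. Both measures give mass at least $1/2$ to a set $\{|y|\le C\}$, so $Z\asymp1$ and
\begin{equation}\label{twos}
e^{-C(1+|y|^2)}\le d\PP/d\GG\le e^{C(1+|y|^2)} .
\end{equation}

We next combine the drift condition with a local isoperimetric inequality. This strategy is borrowed from the Lyapunov function method \cite{BBCG}.

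\begin{lem}\label{stein}
For every finite measure $\mathfrak m$ on $\mathbb S^{M-1}$, of total mass $|\mathfrak m|$,
\[
\big\|\mathfrak m-|\mathfrak m|\PP\big\|_{\mathrm{TV}}\le CN^{-1/2}\sup_b\int\mathcal Ab\,d\mathfrak m ,
\]
where the supremum is over smooth tangent fields with $|b|\le1$.
\end{lem}
\begin{proof}
If the supremum is finite, then $\mathfrak m$ has a density of bounded variation with respect to $\PP$, and the supremum is its weighted total variation. By the coarea formula, it is enough to prove Cheeger's inequality: $\PP^+(\Xi)\ge c\sqrt N\,\PP(\Xi)$ for smooth sets with $0<\PP(\Xi)\le1/2$.

The measure $\GG$ is the image of the uniform law under $x\mapsto\Gamma^{1/2}x/|\Gamma^{1/2}x|$, which has a bounded Lipschitz constant. L\'evy's isoperimetric inequality \cite{Led} therefore gives $\GG^+(\Xi)\ge c\sqrt N\,I(\GG(\Xi))$, where $I(x)=I(1-x)=x\sqrt{\log(1/x)}$ for $x\le1/2$.

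Suppose that $\PP^+(\Xi)\le\epsilon\sqrt N\,\PP(\Xi)$ with $\epsilon\le1$, and put $\Xi_t=\Xi\cap\{|y|\le t\}$. By \eqref{hardy}, there is a constant $t_0$ with $\PP(\Xi_{t_0})\ge\PP(\Xi)/2$ and $\PP(|y|>t_0)\le1/4$. Then \eqref{twos} gives
\[
\GG(\Xi_{t_0})\ge c\,\PP(\Xi),\qquad \GG(\Xi)\le1-c .
\]
For $t\ge t_0$, the coarea formula for $|y|$ provides $t'\in[t,t+1]$ with
\[
I(\GG(\Xi_{t'}))\le CN^{-1/2}\GG^+(\Xi_{t'})\le C_t\,\epsilon\,\PP(\Xi)+C\,\GG(\Xi_{t+1}\setminus\Xi_t).
\]
For $t=t_0$, the right side is $O(\PP(\Xi))$ and $\GG(\Xi_{t'})\asymp\PP(\Xi)$. Since $I(x)/x\to\infty$ as $x\to0$, this forces $\PP(\Xi)\ge c$. The left side is then bounded below by a constant independent of $t$, while the right side is at most $C_t\epsilon+C/t$. Taking $t$ large shows that $\epsilon\ge c$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c1} and \ref{c2}]
By Theorem \ref{t1} we may replace $\Law(\xi_\alpha)$ by $\PP$. Since $y$ is tight under both $\PP$ and $\GG$, \eqref{twos} proves Corollary \ref{c1}(i). It also shows that $d\PP/d\GG$ is uniformly integrable.

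Pass to a subsequence along which $M/N\to r_0$ and all the bounded deterministic quantities below converge. The variables $Z_B=\sqrt N(g^\top Bg-\Tr B\Gamma)$, for $B\in\{A,I,\Sigma,B_0\}$, converge to centered Gaussian variables with covariance $2\lim N\Tr B\Gamma B'\Gamma$. We keep the same symbols for the limits. Under $\GG$, in the limit,
\[
U_B=Z_B-(\Tr B\Gamma)Z_I,\qquad \Psi=\tfrac14\big(v^2U_\Sigma^2-r_0U_{B_0}^2\big).
\]
By uniform integrability, $e^\Psi$ is integrable in the limit, and reweighting by it gives the limit under $\PP$.

The variable $Z_{B_0}$ has variance $2/r_0$ and is uncorrelated with all the $U_B$. Moreover $Z_I=Z_{B_0}-U_{B_0}$. So reweighting the law of the $U_B$ by $\exp(-r_0U_{B_0}^2/4)$ is the same as conditioning on $Z_I=0$. This produces the covariance $2[B,B']$. The remaining factor $\exp(v^2U_\Sigma^2/4)$ is integrable only if $v^2[\Sigma,\Sigma]<1$, and it turns the variance of $U_A$ into $\mathcal V_A$. This proves Corollary \ref{c2}.

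For Corollary \ref{c1}(iii), write the limit of $4\Psi$ as the product of the two variables $vU_\Sigma\pm\sqrt{r_0}\,U_{B_0}$. Each is of the form $U_B$ with $B=c_1\Sigma+c_2+c_3\Sigma^{-1}$ and $|c_3|\ge c$. Its variance is at least $cN^{-1}\Tr(B-\Tr B\Gamma)^2$. This stays bounded below, because a nonzero polynomial of degree at most two cannot vanish at three points. Thus the limit of $\Psi$ is not constant, and (iii) follows from \eqref{ratio}.

For (ii), put $x=Og$ and $\Gamma_0=O\Gamma O^\top$. Write $g=\Gamma O^\top\Gamma_0^{-1}x+g'$, where $g'$ is independent of $x$. The terms of $Z_B$ that involve $x$ have variance $O(d/N)$. Hence $d\PP/d\GG$ is within $o(1)$ in $L^1$ of a function of $g'$. It remains to show that, given $g'$, the law of $x/\varrho$ with $\varrho=|g|$ is close to $\mathcal N(0,\Gamma_0)$.

In probability we have $|x|=o(1)$, $\varrho=1+O(N^{-1/2})$ and $x\cdot\nabla_x\log\varrho=o(1)$. When $|g'|\asymp1$, the map $x\mapsto x/\varrho$ is injective on a small ball, with Jacobian $\varrho^{-d}(1-x\cdot\nabla_x\log\varrho)$. After restriction to this ball, the logarithm of the likelihood ratio is
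\[
d\log\varrho-\tfrac12(1-\varrho^{-2})\,x^\top\Gamma_0^{-1}x+o(1)=(\varrho-1)(d-x^\top\Gamma_0^{-1}x)+o(1).
\]
This tends to zero in probability, which proves (ii).
\end{proof}

\section{Singular vectors in total variation}\label{s4}
We work under $\Pt$. Let $\mathcal F=\sigma(s,\xi,\zeta)$, and let $\EF$ be the conditional expectation given $\mathcal F$. Write $Y=s\xi\zeta^\top+Y_\perp$, where $\xi^\top Y_\perp=0$ and $Y_\perp\zeta=0$. For a fixed triple these matrices form an affine space, which we call the \emph{fibre}. In this section functions of $Q$ are taken on $\xi^\perp$ and extended by zero. Put
\[
p(X)=\prod_ee^{-V(x_e)},\qquad \phi(x)=V'(x)-x,\qquad \Phi=(\phi(x_e)).
\]

\begin{lem}\label{fibre}
Let $J$ be the absolute value of the determinant of $H-s$ on the orthogonal complement of $\xi$ and $\zeta$. Then $dY=J\,ds\,d\xi\,d\zeta\,dY_\perp$.

Given $\mathcal F$, the matrix has density proportional to $pW$ on the fibre. Here $W=\chi J$ where $s$ is the $\alpha$-th singular value and is simple, and $W=0$ elsewhere. The function $W$ is smooth. The derivative of $\log W$ in a direction $\dot Y$ tangent to the fibre is
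\begin{equation}\label{dW}
\Tr\big(R-2(LN)^{-2}R^3\big)\dot H=2\Tr\ell(Q)\dot YY^\top,\qquad
\ell(x)=\frac1{x-\lambda}+\frac{2(x+3\lambda)}{L^2N^2(x-\lambda)^3},
\end{equation}
up to the sign of the $R^3$ term on the left; precisely, it equals $\Tr\big(R+2(LN)^{-2}R^3\big)\dot H=2\Tr\ell(Q)\dot YY^\top$.
\end{lem}
\begin{proof}
Split $dY$ into blocks according to $\xi,\xi^\perp$ and $\zeta,\zeta^\perp$. The diagonal blocks are $ds$ and the variation along the fibre. The off-diagonal blocks are $s\,d\xi-Y_\perp d\zeta$ and $s\,d\zeta-Y_\perp^\top d\xi$. This gives the Jacobian.

The index of $s$ changes only where $\chi$ vanishes to infinite order, so $W$ is smooth. Along the fibre $\dot R=-R\dot HR$. Hence $\log J$ has derivative $\Tr R\dot H$, and $\log\chi$ has derivative $2(LN)^{-2}\Tr R^3\dot H$. For the expression in terms of $\ell$, note that up to functions of $s$ we have $\log J=\Tr\log|Q-\lambda|$ and $\Tr R^2=2\Tr(Q+\lambda)(Q-\lambda)^{-2}$.
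\end{proof}

The next two lemmas control the non-Gaussian term and the repulsion term. They are proved in Sections \ref{s41} and \ref{s42}.

\begin{lem}\label{ng}
In the norm of $L^2(\Pt)$, for $i\ne j$,
\[
\|\EF\sqrt N(\Phi\zeta)_i\|\prec N^{-1/4},\qquad \|\EF(X\Phi^\top)_{ij}\|\prec N^{-3/4},\qquad \|\EF(X\Phi^\top)_{ii}\|\prec N^{1/4}.
\]
If $T$ is diagonal, then also $\|\EF(\Phi^\top X)_{\mu\nu}\|\prec N^{-3/4}$ for $\mu\ne\nu$.
\end{lem}

\begin{lem}\label{rep}
The real symmetric matrix $K=\frac2N\EF[Q\ell(Q)]$ satisfies $\Et\|K\|\le CN^{-3/5}$.
\end{lem}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
\emph{Step 1: Stein's identity for $\xi$.} Let $b=b(\lambda,\xi)\perp\xi$ be smooth with bounded derivatives and $|b|\le1$. Put $\bv=\Sigma\xi/(\xi^\top\Sigma\xi)$ and consider the vector field
\[
\dot Y=sb\zeta^\top-\bv b^\top Y=(b\xi^\top-\xi b^\top)Y-(\bv-\xi)b^\top Y_\perp .
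\]
The first term on the right is a combination of generators of left rotations, with coefficients depending on $(\lambda,\xi)$. These generators are divergence free and preserve the spectrum. The same combination of generators on the sphere is $b$. So this term annihilates $\chi$ and has divergence $\dv b$.

The second term is tangent to the fibre, since $\bv-\xi\perp\xi$. It is linear in $Y_\perp$, with trace $-(N-1)\langle b,\bv\rangle$. By Lemma \ref{fibre}, it changes $\log W$ at the rate $-2b^\top Q\ell(Q)\bv$.

In terms of $X$, the whole field is
\[
\dot X=\sqrt Ns\,T^{-1}b\zeta^\top-\frac{T^\top\xi\,b^\top TX}{\xi^\top\Sigma\xi}.
\]
It changes $\log p$ at the rate $-\langle X+\Phi,\dot X\rangle$. Since $\Sigma^{-1}\bv$ is parallel to $\xi$ and $b^\top YY^\top\xi=0$,
\[
\langle X,\dot X\rangle=N\Tr Y^\top\Sigma^{-1}\dot Y=N\lambda\langle b,\Sigma^{-1}\xi\rangle .
\]
The divergence of $\chi p\dot X$ integrates to zero. Comparing with \eqref{A}, we obtain
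\begin{equation}\label{main}
\Et\,\mathcal Ab=\Et\Big[N(\lambda-\gamma)\langle b,\Sigma^{-1}\xi\rangle-\langle b,\bv\rangle+Nb^\top K\bv+\EF\langle\Phi,\dot X\rangle\Big].
\end{equation}
By Lemmas \ref{ll} and \ref{rep}, the first three terms contribute $O_\prec(N^{1/3})$, $O(1)$ and $O(N^{2/5})$. For the last one,
\[
|\EF\langle\Phi,\dot X\rangle|\le Cs\,|\EF\sqrt N\Phi\zeta|+C\,|(\EF X\Phi^\top)T^\top\xi| .
\]
Bound the off-diagonal part of $\EF X\Phi^\top$ by its Frobenius norm, and use $\|T^\top\xi\|_\infty\prec N^{-1/2}$ for the diagonal part. Lemma \ref{ng} then shows that the expectation of the right side is $O_\prec(N^{1/4})$. Thus, uniformly in $b$,
\begin{equation}\label{sb}
|\Et\,\mathcal Ab|\le CN^{2/5}.
\end{equation}

\emph{Step 2: total variation under $\Pt$.} No derivative in $\lambda$ occurs in \eqref{sb}. By bounded convergence it extends to fields $\sum_l\mathbf 1(\lambda\in I_l)b_l(\xi)$, for any finite Borel partition $(I_l)$. Apply Lemma \ref{stein} to each measure $\Pt(\lambda\in I_l,\ \xi\in\cdot)$, sum over $l$, and take the supremum over partitions. Under $\Pt$, the law of $(\lambda,\xi)$ is then within $CN^{-1/10}$ of $\Law(\lambda)\otimes\PP$.

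\emph{Step 3: the right vector.} If $T^\top T$ is diagonal, then $T$ is an orthogonal matrix times a diagonal one. The orthogonal factor only rotates $\xi$ and $\PP$, so we may assume that $T$ is diagonal.

Let $b=b(\lambda,\xi,\zeta)\perp\zeta$ with $|b|\le1$, and use the field $\dot X=X(\zeta b^\top-b\zeta^\top)$. It is a combination of generators of right rotations, which preserve $\lambda$, $\xi$, $\chi$ and $\langle X,X\rangle$. As in Step 1,
\[
\Et\dv b=\Et\big\langle\EF\Phi^\top X,\ b\zeta^\top-\zeta b^\top\big\rangle .
\]
The second matrix has zero diagonal and bounded Frobenius norm. By Lemma \ref{ng}, the right side is $O_\prec(N^{1/4})$. Now repeat Step 2 with partitions of the range of $(\lambda,\xi)$, using Cheeger's inequality for $\mathsf U$. Under $\Pt$, the law of $(\lambda,\xi,\zeta)$ is within $O_\prec(N^{-1/4})$ of $\Law(\lambda,\xi)\otimes\mathsf U$.

\emph{Step 4: removal of the weight.} We have
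\[
\tv(\mathbb P,\Pt)\le1-\E\chi\le\mathbb P(\Upsilon>L)+L^{-1}.
\]
Suppose that one of the theorems fails. Then for each $j$ there are arbitrarily large $N_j$, with admissible indices, for which the distance in that theorem exceeds $N_j^{-1/(5j)}$. Along this sequence put $L=N_j^{1/j}$. Choose $N_j$ so large that $L\ge j$ and Lemma \ref{gap} applies with $\epsilon=1/j$.

Then $L=N^{o(1)}$ and $1-\E\chi\le2L^{-1/4}$. Steps 2 and 3 bound the distance by $4L^{-1/4}+CN^{-1/10}$. For large $j$ this is less than $L^{-1/5}$, a contradiction.
\end{proof}

\subsection{Conditional integration by parts}\label{s41}
Put $\hat\xi=T^\top\xi$ and $\check\xi=T^{-1}\xi$. For $e=(i,\mu)$ define the $\mathcal F$-measurable matrix
\[
n_e=\hat\xi(i)\,\check\xi\mathbf e_\mu^\top+\zeta(\mu)\,\mathbf e_i\zeta^\top-\hat\xi(i)\zeta(\mu)\,\check\xi\zeta^\top .
\]
It satisfies $T(\mathbf e_i\mathbf e_\mu^\top-n_e)=(1-\xi\xi^\top)t_i\mathbf e_\mu^\top(1-\zeta\zeta^\top)$. For a fixed triple, let $\nabla_e$ be the derivative in the constant direction $n_e$. Then $D_e=\partial_e-\nabla_e$ is tangent to the fibre, and
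\begin{equation}\label{DR}
D_eR_z=-N^{-1/2}R_z\Delta_eR_z .
\end{equation}
These constant coefficient operators commute.

Fix positions $e_1,\dots,e_j$ with $j\le3$, repetitions allowed. For $I\subset\{1,\dots,j\}$ write $D_I$ and $\nabla_I$ for the corresponding products. Let $h$ be a smooth function of at most two entries, with polynomially bounded derivatives. Substituting $\partial_e=D_e+\nabla_e$ and integrating each $D_e$ by parts on the fibre gives
\begin{equation}\label{ibp}
\EF\Big[g\,\frac{\partial_{e_1}\cdots\partial_{e_j}(hp)}p\Big]=\sum_{I}(-1)^{|I|}\,\EF\Big[\frac{D_I(Wg)}W\cdot\frac{\nabla_{I^c}(hp)}p\Big].
\end{equation}

We now estimate the factors. Say that a function has \emph{parity $I$} if it changes sign under flips in the same way as $\prod_{l\in I}x_{e_l}$. By Lemma \ref{fibre}, \eqref{DR} and Lemma \ref{tame}, the function $N^{|I|/2}D_IW/W$ is tame and has parity $I$.

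The quotient $\nabla_I(hp)/p$ is a polynomial in derivatives of $h$ and in the quantities
\[
\nabla_{I'}\log p=-\sum_fV^{(|I'|)}(x_f)\prod_{l\in I'}n_{e_l}(f),\qquad \emptyset\ne I'\subset I .
\]
The entries of $n_e$ are $N^{-1}$ times tame functions in the row and column of $e$, and $N^{-2}$ times tame functions elsewhere. There are three cases.

\begin{itemize}
\item For $|I'|=1$ the sum is
\[
\langle X',n_e\rangle=\hat\xi(i)(X'^\top\check\xi)_\mu+\zeta(\mu)(X'\zeta)_i-\hat\xi(i)\zeta(\mu)\sum_\nu\zeta(\nu)(X'^\top\check\xi)_\nu .
\]
The functions $(X'^\top\check\xi)_\nu$ and $(X'\zeta)_i$ are tame. Indeed, Lemma \ref{cancel}(i) bounds them and their $X$-derivatives, and one $X'$-derivative leaves a single coordinate of $\check\xi$ or $\zeta$. So $\sqrt N\langle X',n_e\rangle$ is tame, with parity $I'$.

\item For $|I'|=2$ the sum is $(\E V'')\langle n_e,n_{e'}\rangle+O_\prec(N^{-3/2})$. To see this, apply Lemma \ref{cancel}(i) to $V''-\E V''$ on the rows and columns of $e$ and $e'$, and take absolute values elsewhere. The function $N\langle n_e,n_{e'}\rangle$ is tame, with parity $I'$.

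\item For $|I'|=3$ the sum is $O_\prec(N^{-2})$.
\end{itemize}

Finally, $\nabla_{I'}h\prec N^{-|I'|}$. Altogether,
\begin{equation}\label{size}
D_IW/W\prec N^{-|I|/2},\qquad \nabla_I(hp)/p\prec N^{-|I|/2}.
\end{equation}
Moreover, there is a tame function $\Theta$ with the parity of $x_{e_1}\cdots x_{e_j}$ such that
\begin{equation}\label{lead}
\EF\frac{\partial_{e_1}\cdots\partial_{e_j}(hp)}p=N^{-j/2}\,\EF\big[h\Theta+O_\prec(N^{-1/2})\big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{ng}]
Let $\varphi$ be centered and smooth, with polynomially bounded derivatives. Then $\varphi e^{-V}=(he^{-V})'$ for $h(x)=e^{V(x)}\int_{-\infty}^x\varphi e^{-V}$. The condition on $V'$ at infinity shows that $h$ has polynomial growth. So do its derivatives, since $h'=\varphi+V'h$. Also $\E h=-\E x\varphi$.

Now $\E x=\E\phi=\E x\phi=0$. Hence there are such functions $h_1,h_2,h_3$ with
\begin{equation}\label{hs}
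xe^{-V}=(h_1e^{-V})',\qquad \phi e^{-V}=(h_2e^{-V})'',\qquad x\phi e^{-V}=(h_3e^{-V})' .
\end{equation}
Apply \eqref{lead} to the summands of
\[
\sum_\mu\sqrt N\zeta(\mu)\phi(x_{i\mu}),\qquad \sum_\mu x_{i\mu}\phi(x_{j\mu}),\qquad \sum_\mu x_{i\mu}\phi(x_{i\mu}),
\]
with two, three and one derivatives respectively. In the first sum we include the $\mathcal F$-measurable factor $\sqrt N\zeta(\mu)$ in $\Theta$. In each case the tame function is odd under the flip of column $\mu$ and even under the other column flips.

By Lemma \ref{cancel}(ii), the three $L^2$ norms are $O_\prec(N^{3/4})$ times $N^{-1}$, $N^{-3/2}$ and $N^{-1/2}$ respectively. The error terms in \eqref{lead} are smaller. For diagonal $T$, the sum $\sum_i\phi(x_{i\mu})x_{i\nu}$ is treated in the same way with flips of rows.
\end{proof}

\subsection{Repulsion from the other eigenvalues}\label{s42}
We derive a local law conditional on $\mathcal F$. The matrix $K$ appears in it through a pole at $\lambda$. We then show that a large $K$ would make a spectral measure negative.

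\begin{proof}[Proof of Lemma \ref{rep}]
Put $r=N^{-3/5}$ and $\eta_0=N^{-9/10}$. We consider $z=E+i\eta$ with $|E-\lambda|\le3r$ and $\eta_0\le\eta\le\kappa_0$.

Fix a small $\delta>0$. Let $\Omega$ be the event on which $\|Y\|\le C$ and the following bounds hold with the factor $N^\delta$: $\Upsilon\prec1$, \eqref{size}, and \eqref{law} and \eqref{mass} for the vectors $t_i,\mathbf e_\mu$. All integrands below are bounded by one polynomial in $N,\Upsilon,\|X\|$.

By Markov's inequality, outside an $\mathcal F$-measurable event of probability $O(N^{-D})$ for every $D$, the contribution of $\Omega^c$ to each conditional expectation is at most $N^{-10}$, and $|\lambda-\gamma|\le N^{-2/3+\delta}$. Since $\Et\|K\|^2\le N^C$, it suffices to fix such a value of $\mathcal F$ and prove $\|K\|\le Cr$. Vectors depending only on $\mathcal F$ are now constants. We write $\lesssim$ for an inequality up to a factor $N^{C\delta}$.

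\emph{Step 1: the conditional local law.} On $\xi^\perp$, let $S$ be the compression of $\Sigma^{-1}$ and put
\[
\G=(Q-z)^{-1},\qquad F(z)=\EF[Q\G],\qquad \Lambda(z)=1+\big\|\EF|\G|\big\|,\qquad \mathcal M(z)=(S+m(z))^{-1}.
\]
The spectrum of $S$ lies in $[\sigma_1^{-1},\sigma_M^{-1}]$, so $\|\mathcal M\|\le C$ on $\mathbf D$ by Lemma \ref{cases}.

For real unit vectors $\bu,\bv\in\xi^\perp$, the field $\dot Y=\bv\bu^\top\G Y$ is tangent to the fibre. Its divergence on the fibre is
\[
(N-1-\Tr Q\G)\,\bu^\top\G\bv-\bu^\top Q\G^2\bv .
\]
Integration by parts against $pW$, with $\dot X=\sqrt NT^{-1}\dot Y$, gives
\begin{equation}\label{loop}
N\bu^\top FS\bv+\EF\langle\Phi,\dot X\rangle
=\EF\,\bu^\top\Big[(N-1-\Tr Q\G)\G-Q\G^2+2Q\ell(Q)\G\Big]\bv .
\end{equation}
On $\Omega$ we have $|N-1-\Tr Q\G+Nzm|\lesssim\eta^{-1}$ by \eqref{law}, and $\|Q(Q-\lambda)\ell(Q)\|\le C(1+\Upsilon)\lesssim1$. We also use the identities
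\[
z\G=Q\G-1,\qquad \G=\frac{1-(Q-\lambda)\G}{\lambda-z}.
\]
If $|\varphi(Q)|\le|\G|$, then $\EF|\bu^\top\varphi(Q)\bv|\le\Lambda$ by the Cauchy--Schwarz inequality. So the right side of \eqref{loop}, divided by $N$, equals
\[
\bu^\top\Big[m(1-F)+\frac K{\lambda-z}\Big]\bv
\]
up to an error $\lesssim\Lambda/(N\eta)$.

For the non-Gaussian term, note that $R_z\bu=(z^{1/2}\G\bu,\ Y^\top\G\bu)$. Thus
\[
N^{-1}\langle\Phi,\dot X\rangle=N^{-1/2}\sum_{i,\mu}(T^{-1}\bv)_i\,\phi(x_{i\mu})\,\langle\mathbf e_\mu,R_z\bu\rangle .
\]
Apply \eqref{hs} and \eqref{ibp} with two derivatives and $g=\langle\mathbf e_\mu,R_z\bu\rangle$. By \eqref{DR} and \eqref{size},
\[
\EF\big[\phi(x_{i\mu})g\big]=N^{-1}\EF\big[\Theta_{i\mu}(Y^\top\G\bu)_\mu+\Theta'_{i\mu}(T^\top\G\bu)_i\big].
\]
Here $\Theta_{i\mu}$ and $\Theta'_{i\mu}$ are polynomials of bounded degree in $z^{1/2}$ and the entries of $R_z$ between $t_i$ and $\mathbf e_\mu$. Their coefficients are real, do not depend on $z$ or $\bu$, and are $\lesssim1$ on $\Omega$. By \eqref{law} and \eqref{mass}, these entries of $R_z$ differ from those of $\Pi(z)$ by $\lesssim(N\eta)^{-1/2}$ on $\Omega$. Hence
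\[
N^{-1}\EF\langle\Phi,\dot X\rangle=\EF\,\bu^\top\G\mathcal Z\bv,\qquad
\mathcal Z(z)=N^{-3/2}\Big(Y\Theta^\top+T\operatorname{diag}_i\Big(\sum_\mu\Theta'_{i\mu}\Big)\Big)T^{-1},
\]
and $\|\mathcal Z\|\lesssim N^{-1/2}$ on $\Omega$. Redefine $\mathcal Z$ to be zero off $\Omega$. We have shown that, as operators on $\xi^\perp$,
\begin{equation}\label{cll}
F=\Big(m+\frac K{\lambda-z}\Big)\mathcal M-\EF[\G\mathcal Z]\mathcal M+\mathcal E,\qquad \|\mathcal E\|\lesssim\frac\Lambda{N\eta}.
\end{equation}

\emph{Step 2: a bound on $\Lambda$.} Since $\EF|\G\bu|^2\le\Lambda/\eta$, we have $\|\EF[\G\mathcal Z]\|\lesssim\Lambda/\sqrt{N\eta}$. Next,
\[
|\G(E+i\eta)|\le C+C\sum_{j\ge0:\ 2^j\eta\le\kappa_0}\im\G(E+i2^j\eta).
\]
Moreover $\EF\G=(F-1)/z$, and $\Lambda$ decreases in $\eta$. So \eqref{cll} gives $\Lambda\lesssim1+\|K\|/\eta+\Lambda/\sqrt{N\eta}$. For small $\delta$ the last term can be absorbed, and therefore
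\begin{equation}\label{Lam}
\Lambda\lesssim1+\|K\|/\eta .
\end{equation}

Let $\bu$ now be a unit eigenvector of $K$ whose eigenvalue $k$ satisfies $|k|=\|K\|$. We may assume $k\neq0$. Write $F_{\bu}=\bu^\top F\bu$ and $\mathcal M_{\bu}=\bu^\top\mathcal M\bu$. The function $F_{\bu}$ is the Stieltjes transform of the positive measure
\[
\mathfrak m(\varphi)=\EF\,\bu^\top Q\varphi(Q)\bu .
\]

\emph{Step 3: positivity at $\lambda$.} Suppose that we are in case (b) of Lemma \ref{cases} with $k<0$, or in case (c) with $k>0$. Then $k\re\mathcal M_{\bu}\le-c|k|$. At $z=\lambda+ir$, \eqref{cll} and \eqref{Lam} give
\[
0\le\im F_{\bu}=\frac kr\re\mathcal M_{\bu}+O(1)+o\Big(\frac{|k|}r\Big).
\]
Hence $|k|\le Cr$.

\emph{Step 4: positivity next to $\lambda$.} In all other cases consider the interval
\[
\mathcal I=\{x:\ r\le\operatorname{sgn}(k)(\lambda-x)\le3r\}.
\]
Since $|\lambda-\gamma|=o(r)$, this interval lies in the support of $\rho$. On it $\im m\asymp\omega$, where $\omega=(\kappa(\gamma)+r)^{1/2}\ge N^{-3/10}$.

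We first remove the dependence of $\mathcal Z\mathcal M$ on $z$, for $\eta\le r$. We have $|m'|\le\im m/\eta\le C\omega/\eta$, and so $|m(z)-m(\lambda+ir)|\le C\omega\log N$. It follows that $z^{1/2}$, $\mathcal M(z)$ and the entries of $R_z$ occurring in $\mathcal Z$ all differ from the real parts of their values at $\lambda+ir$ by $\lesssim\omega+(N\eta)^{-1/2}$. Substituting these real parts into $\mathcal Z\mathcal M\bu$ defines a real random vector $\mathbf y$, independent of $z$, with
\[
|\mathbf y|\lesssim N^{-1/2},\qquad |\mathcal Z\mathcal M\bu-\mathbf y|\lesssim N^{-1/2}\big(\omega+(N\eta)^{-1/2}\big).
\]
Define $\mathcal E_0(z)$, for all $0<\eta\le r$, by
\begin{equation}\label{scal}
F_{\bu}=\Big(m+\frac k{\lambda-z}\Big)\mathcal M_{\bu}-\EF\,\bu^\top\G\mathbf y+\mathcal E_0 .
\end{equation}
For $\eta\ge\eta_0$, \eqref{cll} and \eqref{Lam} give
\[
|\mathcal E_0|\lesssim\frac{r+|k|}\eta\Big(\frac1{N\eta}+\frac\omega{\sqrt{N\eta}}\Big).
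\]
For $\eta<\eta_0$ we have the trivial bound $|\mathcal E_0|\lesssim(1+|k|)/\eta$.

Choose a smooth $0\le\varphi\le1$, supported in $\mathcal I$ and equal to one on its middle half, with $|\varphi^{(j)}|\le C_jr^{-j}$. Let $\tilde\varphi$ be its almost analytic extension of order five, cut off at height $r$. Then $|\bar\partial\tilde\varphi|\le C\eta^5r^{-6}$. Apply to \eqref{scal} the Helffer--Sj\"ostrand functional
\[
h\mapsto\frac2\pi\re\int_{\mathbb C_+}\bar\partial\tilde\varphi(z)\,h(z)\,dE\,d\eta .
\]
It sends $(x-z)^{-1}$ to $\varphi(x)$. By Stokes' theorem, it sends an analytic $h$ that is continuous up to $\mathcal I$ to $\pi^{-1}\int\varphi\im h$.

The left side of \eqref{scal} becomes $\mathfrak m(\varphi)$. The three terms on the right are bounded as follows.

\begin{itemize}
\item On $\mathcal I$ we have $-\im\mathcal M_{\bu}=|\mathcal M\bu|^2\im m\asymp\omega$, $|\im(m\mathcal M_{\bu})|\le C\omega$ and $k/(\lambda-x)\asymp|k|/r$. So the first term contributes at most $C\omega r-c\,\omega|k|$.

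\item The second term contributes $-\EF\,\bu^\top\varphi(Q)\mathbf y$. Since $\varphi(x)^2\le Cx\varphi(x)$, its absolute value is $\lesssim(\mathfrak m(\varphi)/N)^{1/2}$. This is at most $\mathfrak m(\varphi)+N^{C\delta-1}$.

\item The contribution of $\mathcal E_0$ is
\[
\lesssim(r+|k|)\Big(\frac1{Nr}+\frac\omega{\sqrt{Nr}}\Big)+(1+|k|)\Big(\frac{\eta_0}r\Big)^5\le CN^{-1/10}\omega\,(r+|k|).
\]
\end{itemize}

We also have $N^{-1}\le N^{-1/10}\omega r$. Cancelling $\mathfrak m(\varphi)$ and dividing by $\omega$, we obtain
\[
c|k|\le Cr+N^{C\delta-1/10}(r+|k|).
\]
For small $\delta$ this gives $|k|\le Cr$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{gap}}
We adapt an interlacing argument of Nguyen, Tao and Vu \cite{NTV}. Fix $\beta<M\wedge N$, and let $y_\mu$ and $X_\mu$ be the $\mu$-th columns of $Y$ and $X$. Let $(\lambda',\xi')$ be the $\beta$-th eigenpair of $Q-y_\mu y_\mu^\top$. It is independent of $y_\mu$, and $\lambda_{\beta+1}\le\lambda'\le\lambda_\beta$. Computing $\langle\xi',Q\xi_\beta\rangle$ in two ways gives
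\begin{equation}\label{inter}
\sqrt{\lambda_\beta}\,|\zeta_\beta(\mu)|\,|\langle\xi',y_\mu\rangle|=(\lambda_\beta-\lambda')\,|\langle\xi',\xi_\beta\rangle|\le\lambda_\beta-\lambda_{\beta+1}.
\end{equation}

For a unit vector $\bu$, integration by parts in the direction $\bu$ shows that the density of $\langle\bu,X_\mu\rangle$ has total variation at most $\E|\langle\bu,V'(X_\mu)\rangle|\le C$. This density is therefore bounded, and $\mathbb P(\sqrt N|\langle\xi',y_\mu\rangle|\le t)\le Ct$.

Fix $\delta>0$. By Lemma \ref{ll} and \eqref{mass}, outside an event of probability $N^{-1}$ we have $\lambda_\beta\ge c$ and $\|\zeta_\beta\|_\infty^2\le N^{\delta-1}$. Then at least $N^{1-\delta}/2$ indices $\mu$ satisfy $\zeta_\beta(\mu)^2\ge1/(2N)$. If $\lambda_\beta-\lambda_{\beta+1}\le t/N$, then by \eqref{inter} each of them has $\sqrt N|\langle\xi',y_\mu\rangle|\le Ct$. Markov's inequality for the number of such indices gives
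\[
\mathbb P(\lambda_\beta-\lambda_{\beta+1}\le t/N)\le CN^\delta t+N^{-1}.
\]
Apply this with $t=N^{-\epsilon/3}$ to the at most two gaps adjacent to $\lambda_\alpha$. When they exceed $t/N$, summing \eqref{mass} over a basis and decomposing dyadically gives $\Upsilon\prec t^{-2}=N^{2\epsilon/3}$. Taking $\delta<\epsilon/12$ completes the proof. \qed

\end{document}
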